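# Uniformly Least Favorable Distributions Come from Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Which mixtures of null hypotheses are least favorable at every level of significance?* The known optimal tests for social choice rest on such mixtures, and those that work for every number of voters are point masses or are uniform on interchangeable nulls. We prove that this is forced. In any finite model with positive probabilities and enough i.i.d. samples, a distribution that is least favorable at all levels up to a fixed bound must be uniform on the nulls nearest to the alternative, and these nulls must form one orbit of a symmetry group. The proof uses the finiteness theorem for unit equations from number theory. Under Condorcet's model we then characterize, for arbitrary hypotheses and large electorates, when a uniformly least favorable distribution exists and when a uniformly most powerful test exists.

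## 1 INTRODUCTION

A committee votes on four job candidates $a,b,c,d$. It will hire $a$ only if the votes refute the null hypothesis that some rival is better. Xia (2020) found the optimal test under Condorcet's model: average three ground truths, in each of which exactly one rival beats $a$, and run a likelihood ratio test against this average. The same average works at level 5%, at level 1%, and at every other level. Now suppose that $a$ is disqualified only if she is worse than $b$, or worse than both $c$ and $d$. Is there still one correct way to weight the objections?

A weighting that works at all levels is a *uniformly least favorable distribution* (Reinhardt, 1961). When it exists, a composite null behaves like a simple one, and a single likelihood ratio gives all the optimal tests. Xia showed that a point mass with this property for one vote keeps it for $n$ votes (his Lemma 4). For genuine mixtures he gave a construction that averages over identical copies of a model (his Lemma 7).

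We ask whether anything else is possible. The requirement on a mixture is that one real statistic has the same law under all of its components. This looks much weaker than a symmetry of the model, especially as the weights may depend on $n$. Indeed, there are asymmetric examples that work up to any prescribed sample size (Example 3).

**Our Contributions.** We show that asymmetric examples always fail eventually. Table 1 summarizes the results.

| Model | Object | Condition for large $n$ |
|---|---|---|
| Any positive finite model | Uniformly least favorable distribution | Must be uniform on the nearest nulls, which must be symmetric (Thm. 1) |
| Mallows, all other rankings vs. one ranking | Uniformly least favorable distribution | Exists iff there are at most three alternatives (Thm. 2) |
| Condorcet, any $H_0$ vs. $h$ | Uniformly least favorable distribution | Exists iff $\mathcal C(h)$ is an edge-transitive hypergraph (Thm. 3) |
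| Condorcet, any $H_0$ vs. $H_1$ | Uniformly most powerful (UMP) test | Exists iff $\mathcal C(h)$ is the same for all $h\in H_1$ (Thm. 4) |

*Table 1: $\mathcal C(h)$ is the family of minimal sets of comparisons whose reversal turns $h$ into a null. The existence statements in the last three rows hold for every $n$.*

For the committee's second problem, a UMP test exists at every level, but for a large committee no single weighting serves all levels.

**Significance of results.** Theorem 1 is a converse to the classical use of invariance in testing. It also removes the guesswork in Reinhardt's method for large samples: there is only one candidate, and it can be read off from the distributions of a single vote. Theorems 3 and 4 extend the Condorcet results from winner and non-winner tests to all hypotheses.

**Proof techniques.** The likelihood ratio of a mixture is a sum with one term per null. Up to fixed weights, the terms lie in a finitely generated multiplicative group. By a theorem of Evertse, Schlickewei and Schmidt (2002), the sum therefore determines its unordered terms on almost all types of profile (Lemma 2). An identity between one-dimensional laws thus becomes an identity between multidimensional ones. Large deviations then eliminate $n$, and a Euclidean argument (Lemma 4) eliminates the unknown weights.

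**Related Work and Discussions.** Least favorable distributions at a single level are classical (Lehmann and Stein, 1948) and are described by convex duality (Rudloff and Karatzas, 2010). That symmetry produces them is also classical (Lehmann and Romano, 2005). Reinhardt (1961) showed that a uniformly least favorable mixture is $L^1$-closest to the alternative, and that this is not sufficient. Xia (2020, Lemma 3) gave a stochastic dominance criterion for checking a given candidate. Neither result restricts the form of the mixture.

In robust testing, Huber and Strassen (1973) obtain least favorable pairs for convex classes defined by capacities. Recent papers ask when an asymptotically optimal pair is least favorable in finite samples (Gül, 2026a,b; Vera-Sigüenza and Esposito, 2026). They concern a single pair of one-sample laws, which in our language is a point mass. Closest in spirit is Pfanzagl (1968), who derived exponential family structure from the existence of UMP tests. We know of no earlier result that derives symmetry from least favorability.

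## 2 PRELIMINARIES

**Models.** A *positive finite model* consists of finitely many distinct, strictly positive distributions on a finite set $\mathcal S$. A *profile* $P\in\mathcal S^n$ consists of $n$ i.i.d. votes. Its *type* $N=(N_x)_{x\in\mathcal S}$ counts the occurrences of each vote.

Fix $m\ge2$ alternatives and $0<\varphi<1$. In *Mallows' model* the ground truth $W$ and the votes $V$ are linear orders. In *Condorcet's model*, in the version used by Xia (2020), they are tournaments. In both, $\pi_W(V)\propto\varphi^{\mathrm{KT}(V,W)}$, where $\mathrm{KT}$ counts pairwise disagreements. For a directed edge $e=(a,b)$, the *margin* $w_P(e)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. For a set $F$ of edges, $w_P(F)=\sum_{e\in F}w_P(e)$.

**Tests.** A test $f:\mathcal S^n\to[0,1]$ gives the probability of rejection. It has *level* $\alpha$ if its mean is at most $\alpha$ under every null. It is *most powerful* against an alternative if it maximizes its mean there among level-$\alpha$ tests, and *UMP* if it does so at every alternative in $H_1$.

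Let $q$ be a simple alternative and let $p_i$, $i\in H_0$, be the nulls. For a distribution $\Lambda$ on $H_0$, put
$$\ell_i(x)=\log\frac{p_i(x)}{q(x)},\qquad R_i(P)=\prod_{x\in P}e^{\ell_i(x)},\qquad T_\Lambda=\sum_i\Lambda(i)R_i .$$
We write $\Pr_i$ and $\Pr_q$ for the laws of the profile, and $\Pr_\Lambda=\sum_i\Lambda(i)\Pr_i$. If $\Pr_\Lambda(T_\Lambda<t)\le\alpha\le\Pr_\Lambda(T_\Lambda\le t)$, then by the Neyman–Pearson lemma every most powerful level-$\alpha$ test of $\Pr_\Lambda$ vs. $\Pr_q$ equals $1$ on $\{T_\Lambda<t\}$ and $0$ on $\{T_\Lambda>t\}$.

**Definition 1.** For a given $n$, $\Lambda$ is *least favorable at level $\alpha$* if some most powerful level-$\alpha$ test of $\Pr_\Lambda$ vs. $\Pr_q$ has level $\alpha$ for $H_0$. It is *least favorable up to $\alpha_0$* if this holds for all $0<\alpha\le\alpha_0$, and *uniformly least favorable* if it holds for all $0<\alpha<1$.

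Such a test is most powerful for $H_0$ vs. $q$. Xia also requires it to be constant on $\{T_\Lambda=t\}$. Our constructions meet this requirement, so all results hold under either definition.

**Large deviations.** Let $D$ be the Kullback–Leibler divergence. Under $\Pr_i$, the probability of a type $N$ lies between $(n+1)^{-|\mathcal S|}e^{-nD(N/n\|p_i)}$ and $e^{-nD(N/n\|p_i)}$.

For a random vector $X$ on $(\mathcal S,p_i)$, let $\psi(\theta)=\log E\,e^{\langle\theta,X\rangle}$, and let $\Pi$ be the convex hull of the support. The *rate function*
$$I(z)=\min\{D(\rho\|p_i):E_\rho X=z\}$$
is the convex conjugate of $\psi$. It is finite and continuous on $\Pi$ and infinite elsewhere. The gradient $\nabla\psi$ maps onto the relative interior of $\Pi$. See Dembo and Zeitouni (1998, §2.1) and Rockafellar (1970) for these standard facts.

## 3 SYMMETRY AND BASIC LEMMAS

**Definition 2 (Symmetric nulls).** A *symmetry* of $J\subseteq H_0$ is a permutation $\sigma$ of $J$ such that $(\ell_{\sigma(k)})_{k\in J}$ and $(\ell_k)_{k\in J}$ have the same law under $q$. The set $J$ is *symmetric* if its symmetries act transitively on it.

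This is a property of one vote. Singletons are symmetric. So is an orbit of any group of permutations of $\mathcal S$ that preserves $q$.

The first lemma is a variant of Xia's Lemma 3.

**Lemma 1.** *(a) If $\Lambda$ has support $J$ and is least favorable up to $\alpha_0<1$, then for each $t\le\alpha_0$ the probability $\Pr_i(T_\Lambda=t)$ is the same for all $i\in J$.*

*(b) If $U$ is uniform on a symmetric set $J$, then $T_U$ has the same law under all $i\in J$. If $T_U$ is stochastically at least as large under every other null, then $U$ is uniformly least favorable.*

*Proof:* (a) Let $\alpha=\Pr_\Lambda(T_\Lambda\le t)=E_q[T_\Lambda\mathbf 1\{T_\Lambda\le t\}]$, so $\alpha\le t\le\alpha_0$. If $\alpha=0$, the event is empty. Otherwise its indicator is the unique most powerful level-$\alpha$ test of the mixture, so $\Pr_i(T_\Lambda\le t)\le\alpha$ for all $i$. These numbers average to $\alpha$ under $\Lambda$, so they all equal $\alpha$ on $J$. Now take differences in $t$.

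(b) For a symmetry $\sigma$ we have $E_q[R_{\sigma(i)}\mathbf 1\{T_U=t\}]=E_q[R_i\mathbf 1\{T_U=t\}]$, which proves the first claim. The second holds because the likelihood ratio test is a nonincreasing function of $T_U$. $\Box$

We use the following consequence of Theorem 1.1 of Evertse, Schlickewei and Schmidt (2002).

**Unit equation theorem.** *Let $\Gamma$ be a finitely generated subgroup of $\mathbb C^*$ and let $a_1,\dots,a_s\in\mathbb C^*$. The number of solutions $y\in\Gamma^s$ of $a_1y_1+\dots+a_sy_s=1$ in which no nonempty subsum vanishes is bounded in terms of $s$ and $\Gamma$ alone.*

It is essential for us that the bound does not depend on the coefficients. For $\Lambda$ with support $J$, let $u(P)=(\Lambda(k)R_k(P))_{k\in J}$ be the vector of terms of $T_\Lambda(P)$.

**Lemma 2 (A sum determines its terms).** *There is a constant $C$, depending only on the model, such that for every $n$ and $\Lambda$ there is a set $\mathcal E$ of at most $C$ numbers with the following properties. Call $P$ and its type* generic *if $u_i(P)/u_j(P)\notin\mathcal E$ for all $i\ne j$ in $J$.*

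*(a) If $P$ is generic and $T_\Lambda(P')=T_\Lambda(P)$, then $u(P')$ is a permutation of $u(P)$. In particular, $P'$ is generic.*

*(b) At most $C|J|^2(n+1)^{|\mathcal S|-2}$ types are not generic.*

*Proof:* Let $\Gamma$ be generated by all the numbers $p_i(x)/q(x)$. Suppose $T_\Lambda(P)=T_\Lambda(P')$. The $2|J|$ terms $u_k(P)$ and $-u_k(P')$ sum to zero. Partition them into minimal nonempty blocks with sum zero. Each block contains terms of both signs.

Suppose a block contains two positive terms $u_i(P)$ and $u_j(P)$. Its terms other than $u_j(P)$, divided by $-u_j(P)$, sum to $1$. This is a unit equation over $\Gamma$ with coefficients $\pm\Lambda(k)/\Lambda(j)$, and by minimality no subsum vanishes. Hence, once the indices in the block and $i,j$ are specified, $u_i(P)/u_j(P)$ has a bounded number of possible values. Let $\mathcal E$ collect these values over the at most $4^{|J|}|J|^2$ specifications.

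If $P$ is generic, every block has exactly one positive term. There are then $|J|$ blocks, so each also has exactly one negative term. This proves (a).

For (b), note that
$$\log\frac{u_i}{u_j}=\log\frac{\Lambda(i)}{\Lambda(j)}+\sum_xN_x\log\frac{p_i(x)}{p_j(x)}.$$
As $p_i\ne p_j$, two of the coefficients differ. Given the value of $u_i/u_j$ and the other $|\mathcal S|-2$ counts, the type is therefore determined. $\Box$

For instance, a sum of three distinct powers of two determines its terms, whereas $4+1+1=2+2+2$.

**Lemma 3.** *Let $X,X'$ be finitely supported random vectors in an affine space. If their rate functions are finite and equal on a nonempty open subset $O$ of that space, then they have the same law.*

The proofs of Lemma 3 and Theorem 4 are in the appendix. The last lemma turns a relation between the nulls into a symmetry that also fixes the alternative.

**Lemma 4.** *Let $\ell=(\ell_k)_{k\in J}$. Suppose that for all $i,j\in J$ there is a map $A(y)=(y_{\sigma(k)}+\gamma_k)_{k\in J}$, with $\sigma$ a permutation and $\gamma\in\mathbb R^J$, such that $\ell$ under $p_j$ has the law of $A(\ell)$ under $p_i$. Then $J$ is symmetric.*

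*Proof:* Let $Y=\ell(\mathcal S)$ and let $\mu$ be the law of $\ell$ under $q$. Its law under $p_k$ is $\mu(y)e^{y_k}$. Consider real functions on $Y$ modulo constants, with the inner product given by covariance under the uniform distribution on $Y$. Let $g$ be the class of $\log\mu$, and let $v_k$ be the class of $y\mapsto y_k$. The $v_k$ are distinct because the $p_k$ are.

Fix $i,j$ and the corresponding $A$. It permutes $Y$, so composition with $A$ is a linear isometry $A^*$, and
$$A^*v_k=v_{\sigma(k)},\qquad A^*(g+v_j)=g+v_i. \tag{1}$$
As $i,j$ are arbitrary, $-g$ is equidistant from all the $v_k$. So is its orthogonal projection $c$ onto their affine hull.

Let $V$ be the span of the differences $v_k-v_{k'}$. The point $c$ is the only equidistant point of the affine hull, since the difference of two such points lies in both $V$ and $V^\perp$. Because $A^*$ permutes the $v_k$, it fixes $c$ and preserves $V$ and $V^\perp$.

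Now write $g+v_k=(v_k-c)+(g+c)\in V\oplus V^\perp$. Comparing components in (1) gives $A^*v_j=v_i$ and $A^*g=g$. The first identity says that $\sigma(j)=i$. The second says that $\mu\circ A$ is a multiple of $\mu$, hence equal to $\mu$. Therefore, for each $k$,
$$1=\sum_y\mu(y)e^{y_k}=\sum_y\mu(y)e^{A(y)_k}=e^{\gamma_k}.$$
So $\gamma=0$, and $\sigma$ is a symmetry taking $j$ to $i$. $\Box$

## 4 LEAST FAVORABLE DISTRIBUTIONS FOR FINITE MODELS

Let $K$ be the set of $k\in H_0$ that minimize $D(p_k\|q)$. We call them the *nearest nulls*.

**Theorem 1 (Symmetry is necessary).** *Fix a positive finite model, a problem $H_0$ vs. $q$, and $0<\alpha_0<1$. There is $n_0$ such that, if $n\ge n_0$ and $\Lambda$ is least favorable up to $\alpha_0$ for $n$ votes, then:*

*(i) $\Lambda$ is uniform on $K$;*

*(ii) $K$ is symmetric;*

*(iii) for every $i\in H_0$ there is $k\in K$ with $D(p_i\|q)\ge D(p_i\|p_k)+D(p_k\|q)$.*

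*Proof:* Call $J\subseteq H_0$ *recurrent* if, for infinitely many $n$, it is the support of some $\Lambda_n$ that is least favorable up to $\alpha_0$. For large $n$ only recurrent supports occur. Fix a recurrent $J$ and such a sequence $\Lambda_n$.

**Step 1: an identity between rate functions.** Let $\ell=(\ell_k)_{k\in J}$, let $\Pi$ be the convex hull of $\ell(\mathcal S)$, and let $I_i$ be the rate function of $\ell$ under $p_i$. Put $b_n=(\log\Lambda_n(k))_{k\in J}$ and $L(P)=\sum_{x\in P}\ell(x)$, so that $\log u=L+b_n$ coordinatewise.

Permutations of $J$ act on $\mathbb R^J$ by permuting coordinates. Pass to a subsequence along which, for each $\sigma$, the vector $(\sigma b_n-b_n)/n$ either converges to some $\gamma_\sigma$ or tends to infinity in norm. Let $\Sigma$ be the set of permutations of the first kind, which includes the identity. For $\sigma\in\Sigma$ put $A_\sigma z=\sigma z+\gamma_\sigma$.

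Let $\Omega$ be the set of points in the relative interior of $\Pi$ whose coordinates are all negative. It is nonempty, as it contains $E_q\ell=(-D(q\|p_k))_{k\in J}$. We claim that for all $i,j\in J$ and $z\in\Omega$,
$$\min_{\sigma\in\Sigma}I_i(A_\sigma z)=\min_{\sigma\in\Sigma}I_j(A_\sigma z). \tag{2}$$
Both sides are finite because $z\in\Pi$.

Take $\varepsilon>0$ with $z_k+\varepsilon<0$ for all $k$. Let $B_n$ be the set of generic profiles such that, for some permutation $\sigma$,
$$\|\log u(P)-\sigma(nz+b_n)\|_\infty\le\varepsilon n. \tag{3}$$
Condition (3) is unchanged when $u(P)$ is permuted. By Lemma 2(a), $B_n$ is therefore a union of level sets of $T_{\Lambda_n}$. On $B_n$ we have $T_{\Lambda_n}\le\sum_k\Lambda_n(k)e^{n(z_k+\varepsilon)}$, which is at most $\alpha_0$ for large $n$. Lemma 1(a) gives
$$\Pr\nolimits_i(B_n)=\Pr\nolimits_j(B_n). \tag{4}$$

To bound the left side of (4), let $\sigma$ attain the left minimum in (2), and let $\rho$ attain $I_i(A_\sigma z)$. Every neighborhood of $\rho$ contains $N/n$ for order $n^{|\mathcal S|-1}$ types $N$. By Lemma 2(b) there are generic types with $N/n\to\rho$. For these, $L/n\to A_\sigma z$, so (3) eventually holds. Hence
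$$\liminf\tfrac1n\log\Pr\nolimits_i(B_n)\ge-\min_{\sigma\in\Sigma}I_i(A_\sigma z).$$

For the right side, $L/n$ is bounded. So for large $n$, (3) implies that $\sigma\in\Sigma$ and $\|L/n-A_\sigma z\|_\infty\le2\varepsilon$. Summing over types,
$$\limsup\tfrac1n\log\Pr\nolimits_j(B_n)\le-\min_{\sigma\in\Sigma}\ \inf_{\|y-A_\sigma z\|_\infty\le2\varepsilon}I_j(y).$$
Let $\varepsilon\to0$. Lower semicontinuity of $I_j$ and (4) give "$\ge$" in (2). Exchanging $i$ and $j$ gives equality.

**Step 2: $J$ is symmetric.** Fix $i,j\in J$. By (2), the finitely many relatively closed sets
$$\{z\in\Omega:\ A_\sigma z\in\Pi,\ A_\tau z\in\Pi,\ I_i(A_\sigma z)=I_j(A_\tau z)\},\qquad\sigma,\tau\in\Sigma,$$
cover $\Omega$. So one of them contains a nonempty relatively open set $O$. The polytopes $A_\sigma^{-1}\Pi$ and $A_\tau^{-1}\Pi$ contain $O$ and have the dimension of $\Pi$, so they lie in the affine hull of $\Pi$.

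By Lemma 3, $A_\sigma^{-1}\ell$ under $p_i$ has the law of $A_\tau^{-1}\ell$ under $p_j$. Lemma 4, with $A=A_\tau A_\sigma^{-1}$, shows that $J$ is symmetric.

**Step 3: the weights are equal.** Let $U$ be uniform on $J$. Let $\Lambda$ be any distribution with support $J$ that is least favorable up to $\alpha_0$ for $n$ votes. Put $\chi(t)=\max(\alpha_0-t,0)$.

By Lemma 1, neither $E_q[R_i\chi(T_\Lambda)]$ nor $E_q[R_i\chi(T_U)]$ depends on $i\in J$. Since $\sum_i(\Lambda(i)-U(i))=0$,
$$E_q\big[(T_\Lambda-T_U)(\chi(T_\Lambda)-\chi(T_U))\big]=0.$$
The integrand is nonpositive, so it vanishes. Hence $T_\Lambda=T_U$ wherever $T_U<\alpha_0$.

Choose $v\in\mathbb Z^{\mathcal S}$ with zero sum such that the numbers $c_i=\sum_xv_x\ell_i(x)$, $i\in J$, are distinct. This only requires avoiding finitely many proper subspaces. Take a type $N=nq+O(1)$. For large $n$, the vectors $N+sv$ with $0\le s<|J|$ are types, and on them $R_i=e^{-nD(q\|p_i)+O(1)}<\alpha_0$ for all $i$. Thus
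$$\sum_{i\in J}(\Lambda(i)-U(i))\,R_i(N)\,e^{sc_i}=0\qquad(s=0,\dots,|J|-1).$$
This Vandermonde system forces $\Lambda=U$.

**Step 4: $J=K$.** Under any null $i$, the law of large numbers gives, in probability,
$$\tfrac1n\log T_U\to d_i:=D(p_i\|q)-\min_{k\in J}D(p_i\|p_k).$$
For $k\in J$ we have $d_k=D(p_k\|q)$, and by Lemma 1(b) these numbers have a common value $d$.

Suppose $d_i<d'<d$ for some $i$ and $d'$. The event $\{T_U\le e^{nd'}\}$ has $\Pr_U$-probability tending to $0$. So for large $n$, every most powerful level-$\alpha_0$ test of the mixture rejects on it. Its $\Pr_i$-probability tends to $1$, which contradicts the least favorability of $U$ for infinitely many $n$.

Thus $d_i\ge d$ for all $i$. For $i\notin J$ this gives $D(p_i\|q)>d$. So $J=K$, and $d_i\ge d$ is statement (iii). $\Box$

With Lemma 1(b) we obtain an exact criterion when the nulls are equidistant from the alternative.

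**Corollary 1.** *Suppose $K=H_0$. If $H_0$ is symmetric, a uniformly least favorable distribution exists for every $n$. Otherwise one exists for only finitely many $n$.*

## 5 LEAST FAVORABLE DISTRIBUTIONS FOR MALLOWS

Xia (2020, Example 3) found a uniformly least favorable distribution for certifying a complete ranking of three alternatives from one vote. The example extends to more votes, but in large electorates it does not extend to more alternatives.

**Theorem 2.** *Under Mallows' model, let $h=[1\succ\dots\succ m]$ and let $H_0$ consist of all other rankings. If $m\le3$, a uniformly least favorable distribution for $H_0$ vs. $h$ exists for every $n$. If $m\ge4$, then for every $\alpha_0$ and all large $n$, no distribution is least favorable up to $\alpha_0$.*

*Proof:* Let $\xi_k$ indicate that a vote has $k+1\succ k$. Under $h$ its mean is $\varphi/(1+\varphi)$. If $W$ is $h$ with $k$ and $k+1$ exchanged, its log-likelihood ratio is $(1-2\xi_k)\log\varphi$.

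We first show that these $m-1$ rankings form $K$. Every $W\ne h$ reverses some pair $k,k+1$. Exchanging these two alternatives in a vote that orders them as $W$ does increases its distance from $W$. So $\xi_k$ has mean at least $1/(1+\varphi)$ under $W$. By data processing, $D(\pi_W\|\pi_h)$ is at least its value at an adjacent exchange, and equality requires $\pi_W/\pi_h$ to be a function of $\xi_k$. This ratio takes $\mathrm{KT}(W,h)+1$ values along a shortest path from $h$ to $W$. So equality forces $\mathrm{KT}(W,h)=1$.

Under $h$, the variables $\xi_k,\xi_l$ are independent when $|k-l|\ge2$, as exchanging the labels $k,k+1$ shows. The relative order of $k,k+1,k+2$ follows Mallows' model, so
$$E\,\xi_k\xi_{k+1}=\frac{\varphi^3}{(1+\varphi)(1+\varphi+\varphi^2)}<\frac{\varphi^2}{(1+\varphi)^2}.$$
Every symmetry of $K$ is therefore an automorphism of the path on $m-1$ vertices. For $m\ge4$ the set $K$ is not symmetric, and Theorem 1 applies.

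For $m=2$ the null is simple. For $m=3$ the set $K=\{213,132\}$ is symmetric, because $\xi_1,\xi_2$ are indicators with equal means under $h$. Up to a common normalization, the laws of $(\xi_1,\xi_2)$ are:

| Truth | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $213$ | $\varphi$ | $1+\varphi$ | $\varphi^2+\varphi^3$ | $\varphi^2$ |
| $231$ | $\varphi^2$ | $1+\varphi$ | $\varphi^2+\varphi^3$ | $\varphi$ |
| $321$ | $\varphi^3$ | $\varphi+\varphi^2$ | $\varphi+\varphi^2$ | $1$ |

The last two rows give every increasing event at least the mass that the first row does. The same holds for $312$ against $132$. For $U$ uniform on $K$, the statistic $T_U$ is increasing in the pair $(\xi_1,\xi_2)$ of each vote. So Lemma 1(b) applies. $\Box$

## 6 LEAST FAVORABLE DISTRIBUTIONS AND UMP TESTS FOR CONDORCET

We view a tournament as a set of directed edges. Given an alternative $h$, we identify a null $h_0$ with the set $F=h\setminus h_0$ of edges that it reverses. Then $R_F=\varphi^{w_P(F)}$. The margins of different pairs are independent. With $\eta=(1-\varphi)/(1+\varphi)$,
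$$D(\pi_W\|\pi_{W'})=\eta\log(1/\varphi)\cdot\mathrm{KT}(W,W').$$

**Definition 3.** Let $\mathcal C(h)$ be the family of inclusion-minimal sets among $\{h\setminus h_0:h_0\in H_0\}$. It is *homogeneous* if, for all $F,F'\in\mathcal C(h)$, some permutation of the edges of $h$ preserves $\mathcal C(h)$ and takes $F$ to $F'$.

In other words, $\mathcal C(h)$ is an edge-transitive hypergraph. The permutations need not come from relabeling the alternatives.

**Theorem 3 (Characterization of uniformly least favorable distributions).** *Under Condorcet's model, consider any $H_0$ vs. $h$. If $\mathcal C(h)$ is homogeneous, the uniform distribution on it is uniformly least favorable for every $n$, and a most powerful test at any level rejects for small values of*
$$\sum_{F\in\mathcal C(h)}\varphi^{w_P(F)}. \tag{5}$$
*Otherwise, for every $\alpha_0$ and all large $n$, no distribution is least favorable up to $\alpha_0$.*

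*Proof:* For one vote, $\ell_F=\sum_{e\in F}\zeta_e$, where the variables $\zeta_e=\pm\log\varphi$ are i.i.d. under $h$. So a homogeneous family is symmetric. The statistic (5) is nonincreasing in the margin of each edge of $h$. Reversing further edges makes their margins stochastically smaller. Since every null contains a member of $\mathcal C(h)$, Lemma 1(b) proves the first claim.

Conversely, suppose that a distribution least favorable up to $\alpha_0$ exists for infinitely many $n$. By Theorem 1(iii), for every null $F$ there is $F'\in K$ with $|F|\ge|F\triangle F'|+|F'|$, that is, $F'\subseteq F$. Hence $\mathcal C(h)=K$, which is symmetric by Theorem 1(ii).

The joint cumulant of $\ell_{F_1},\dots,\ell_{F_r}$ under $h$ is $\kappa_r|F_1\cap\dots\cap F_r|$, where $\kappa_r$ is the $r$-th cumulant of $\zeta_e$. The cumulant generating function of $\zeta_e$ is strictly convex and grows linearly, so it is not a polynomial. Thus $\kappa_r\ne0$ for arbitrarily large $r$.

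As repetitions among the $F_i$ are allowed, every symmetry preserves the size of the intersection of every nonempty subfamily. By inclusion–exclusion it preserves the sizes of all cells of the Venn diagram of $\mathcal C(h)$. It is therefore induced by a permutation of the edges. $\Box$

UMP tests are governed by a different property of the same families.

**Theorem 4 (Characterization of UMP tests).** *Under Condorcet's model, let $H_0,H_1$ be disjoint and nonempty. If $\mathcal C(h)$ is the same family of sets of directed edges for all $h\in H_1$, a UMP test exists for every $n$ and every level. Otherwise, for every $0<\alpha<1$ and all large $n$, no level-$\alpha$ UMP test exists.*

When the common family is homogeneous, neither (5) nor its threshold depends on $h$, so that test is UMP. When $H_0$ says that $a$ wins, $\mathcal C(h)$ has one member, the set of edges entering $a$. The condition in Theorem 4 is then the one in Xia's Theorem 7.

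**Example 1.** Let $H_1$ say that $a$ beats every rival.

If $H_0$ says that $a$ loses at least $r$ comparisons, then $\mathcal C(h)$ consists of all $r$-sets of edges leaving $a$. A UMP test thresholds the $r$-th elementary symmetric polynomial of the numbers $\varphi^{w_P(a,b)}$, $b\ne a$. The case $r=1$ is Xia's Theorem 8.

In the committee's second problem, $\mathcal C(h)=\{\{ab\},\{ac,ad\}\}$. This family is common to all $h\in H_1$ but is not homogeneous. So UMP tests always exist, while for large $n$ no weighting serves even the levels up to 5%. $\blacksquare$

**Example 2.** Let $H_0$ say that the ground truth has a Condorcet winner, and let $h$ have none. Then $\mathcal C(h)$ consists of the $m$ disjoint sets of edges entering each alternative. A uniformly least favorable distribution exists for large $n$ exactly when $h$ is a regular tournament. $\blacksquare$

## 7 DISCUSSION: BEYOND LARGE SAMPLES AND POSITIVE MODELS

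No universal $n_0$ works in Theorem 1.

**Example 3.** Fix $n_1$. Let $\mathcal S$ be the vertex set of two disjoint cycles, of lengths $2n_1+3$ and $2n_1+4$, and let $q$ be uniform. For each edge $e$, let the null $p_e$ be proportional to $2$ at the endpoints of $e$ and to $1$ elsewhere. Then $K=H_0$.

The covariance of $\ell_e$ and $\ell_{e'}$ reveals whether $e$ and $e'$ meet. So no symmetry moves an edge from one cycle to the other. By Corollary 1, no uniformly least favorable distribution exists for large $n$.

Nevertheless, the uniform distribution $U$ on $H_0$ is uniformly least favorable for every $n\le n_1$. Both $T_U(P)$ and $\Pr_e(P)$ depend only on the pattern of equalities and adjacencies among the votes and the endpoints of $e$. It suffices to show that the number of profiles with a given pattern does not depend on $e$.

By inclusion–exclusion we may instead count profiles satisfying a list of required equalities and adjacencies. This count factors over the connected components of the list. Components that avoid the endpoints of $e$ contribute factors independent of $e$. The others stay within distance $n$ of $e$, where either cycle is a path on $2n+2$ vertices. Hence $T_U$ has the same law under all nulls. $\blacksquare$

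This also shows that Xia's Lemma 4 cannot be extended from point masses to mixtures.

Positivity is needed as well. Let $q=(1/3,2/3)$ and let the nulls be the two point masses. Weights proportional to $(1,2^n)$ make $T_\Lambda$ equal on the two unanimous profiles, so they are uniformly least favorable for every $n$.

Finally, the theorem does not hold for general infinite models. In testing an upper bound on a normal variance with unknown mean, a normal prior on the mean is least favorable at all levels (Lehmann and Stein, 1948).

## 8 FUTURE WORK

Our proof gives no explicit $n_0$. How large is it under Condorcet's model? The proof also uses levels that are exponentially small in $n$, and we do not know whether least favorability on an interval such as $[0.01,0.05]$ already forces symmetry. Two further cases are open: finitely many nulls on a continuous sample space, where the unit equation theorem does not apply, and maximin tests with mixtures on both hypotheses.

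## Appendix: Proofs

**Proof of Lemma 3.** Let $\psi,\psi'$ be the two log-moment generating functions and $I,I'$ the rate functions. The set $O$ lies in the relative interior of the convex hull of the support of $X$. So $(\nabla\psi)^{-1}(O)$ is open and nonempty.

For $\theta$ in this set, $\langle\theta,z\rangle-I(z)$ attains its maximum $\psi(\theta)$ at $z=\nabla\psi(\theta)\in O$. The concave function $\langle\theta,z\rangle-I'(z)$ agrees with it on $O$, so it has a local, and hence global, maximum at the same point. Thus $\psi'=\psi$ on an open set. Both functions are real analytic, so they agree everywhere and the laws coincide. $\Box$

**Proof of Theorem 4.**

*Existence.* Let $\mathcal C$ be the common family and let $G$ be its union, so that $G\subseteq h$ for all $h\in H_1$. For $F\subseteq G$, let $\nu_F$ be the law of $(w_P(e))_{e\in G}$ when the reversed edges of $G$ are exactly those in $F$. Let $f$ be a most powerful level-$\alpha$ test of $\{\nu_F:F\in\mathcal C\}$ vs. $\nu_\emptyset$.

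We may take $f$ to be nondecreasing in each margin. To see this, fix $e\in G$. For each value of the other margins, replace $f$, as a function of $w_P(e)$, by the nondecreasing randomized threshold function that has the same mean when $e$ is not reversed. By the Neyman–Pearson lemma, its mean when $e$ is reversed does not increase. So the power and the level are preserved. Threshold functions are ordered pointwise by their means, so monotonicity in previously treated margins is preserved too. Treat the edges one after another.

Every null reverses all edges of some member of $\mathcal C$. By monotonicity, $f$ has level $\alpha$ on all of $H_0$.

For $h\in H_1$, the tournaments obtained by reversing one member of $\mathcal C$ lie in $H_0$. Their likelihood ratios to $h$ depend only on the margins on $G$. By sufficiency, no level-$\alpha$ test has more power at $h$ than $f$. So $f$ is UMP.

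*Nonexistence.* Suppose a level-$\alpha$ UMP test $f_n$ exists for infinitely many $n$, and take limits along these $n$. Fix $h\in H_1$. Linear programming duality gives multipliers $\lambda_F\ge0$, one for each null and depending on $n$, such that:

- $f_n=1$ where $\sum_F\lambda_FR_F<1$, and $f_n=0$ where $\sum_F\lambda_FR_F>1$;
- $f_n$ has mean exactly $\alpha$ under $F$ whenever $\lambda_F>0$.

Under the null $F$, the ratio $w_P(e)/n$ tends in probability to $-\eta$ for $e\in F$ and to $\eta$ for $e\in h\setminus F$. If $\lambda_F\ge\varphi^{n(\eta|F|-\varepsilon)}$ infinitely often for some $\varepsilon>0$, then along that subsequence $\lambda_FR_F\to\infty$ in probability under $F$. The mean of $f_n$ would tend to $0$, although it equals $\alpha$. Therefore, uniformly in $P$,
$$\lambda_FR_F(P)\le\varphi^{\sum_{e\in F}(w_P(e)+\eta n)+o(n)}. \tag{6}$$

Now let $F\in\mathcal C(h)$. Every other null $F'$ has an edge outside $F$, so (6) gives $\lambda_{F'}R_{F'}\to0$ in probability under $F$. If $\lambda_F\le\varphi^{n(\eta|F|+\varepsilon)}$ infinitely often, the whole sum would tend to $0$ along that subsequence, and the mean of $f_n$ would tend to $1$. Hence (6) holds with equality for $F\in\mathcal C(h)$.

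Suppose some $F\in\mathcal C(h)$ contains an edge $e_0$ that is reversed in some $h'\in H_1$. Take $0<\varepsilon<\min(\eta,1-\eta)$. Since votes are arbitrary tournaments, there are profiles $P_n$ such that, for $e\in h$,
$$\frac{w_{P_n}(e)}{n}\to\begin{cases}-\eta-\varepsilon&\text{if }e=e_0,\\ -\eta+\varepsilon/|F|&\text{if }e\in F\setminus\{e_0\},\\ 0&\text{otherwise.}\end{cases}$$
Equality in (6) gives $\lambda_FR_F(P_n)\to\infty$, so $f_n(P_n)=0$ for large $n$. On the other hand, every edge of $h'$ has limiting normalized margin greater than $-\eta$. Applying (6) to the alternative $h'$ gives $f_n(P_n)=1$ for large $n$, a contradiction.

Thus, for all $h,h'\in H_1$, every member of $\mathcal C(h)$ is contained in $h'$. Let $F=h\setminus h_0\in\mathcal C(h)$. The set $h'\setminus h_0$ contains some $F'\in\mathcal C(h')$, and $F'\subseteq h$ implies $F'\subseteq F$. In the same way, $F'$ contains a member of $\mathcal C(h)$, which by minimality is $F$. So $F=F'$, and $\mathcal C(h)=\mathcal C(h')$. $\Box$
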